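# When does an iteration of the dual algorithm for the Euclidean minimum covering ball solve its subproblem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iteration of the dual algorithm of Dearing and Zeck (2009) adds an uncovered point $p$ to a support set $S$ and then drops points, never taking one back. It has been described as computing the minimum covering ball of $S\cup\{p\}$. We prove that it does so for every $p$ if and only if every face of the simplex spanned by $S$ contains its own circumcenter. This always holds in the plane and can fail in $\mathbb R^3$. We also determine the worst possible error. The radius can be too small by a factor approaching $(1+\sqrt2)/2$, and no more. The iteration can keep exactly the points that it should drop, and it can fail for all but an arbitrarily small fraction of the points of a sphere.

## 1 Introduction

Let $\mathcal P$ be a finite subset of $\mathbb R^n$, and write $B(x,r)$ for the Euclidean ball with center $x$ and radius $r$. The minimum covering ball $MB(\mathcal P)$ is the solution of

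$$\min\ r\quad\text{s.t.}\quad \|q-x\|\le r,\quad q\in\mathcal P .$$

It is determined by a *support set* of at most $n+1$ points.

Several exact methods search for such a set, see e.g. Elzinga and Hearn (1972) and Welzl (1991). Dearing and Zeck (2009) add an uncovered point $p$ to the current support set $S$ and drop points by a sequence of directional searches. Cavaleiro and Alizadeh (2017) showed how to perform each search in $O(n^2)$ operations. In Section 2 of their paper, the iteration is said to solve $MB(S\cup\{p\})$, and each dropped point is said to lie outside the support set of the subproblem. Their later generalization (2018) claims only that the optimum of some subset is reached. Neither paper examines the difference.

The iteration resembles those of Wolfe (1976) and of Goldfarb and Idnani (1983). In Wolfe's method points may leave and return later, and the number of iterations can be exponential (De Loera et al. 2018; Disser and Mosis 2026). These results concern whole executions.

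Conditions under which a parametric solution never has to undo a pivot are classical. They include the $n$-step vectors of Pang and Chandrasekaran (1985) and the positive cone condition of Efron et al. (2004). The closest work to ours is by Kosachev (2026). He studies the permanent deletion of a most negative coordinate in quadratic minimization over a simplex, characterizes when it is correct for all linear terms, and shows that recognizing this is coNP-complete. The rule considered here is different: it is a ratio test, started from the previous optimum.

In this paper we ask when one iteration solves $MB(S\cup\{p\})$, and how wrong it can be otherwise. We prove the following.

- The iteration is right for every $p$ if and only if every face of $\operatorname{conv}(S)$ contains its circumcenter (Theorem 1).
- The optimal radius is at most $(1+\sqrt2)/2$ times the computed one. The constant is sharp in $\mathbb R^3$ (Theorem 2).
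- At most $|S|-2$ points are dropped wrongly. For every $|S|\ge6$ this is attained by an iteration that keeps precisely the points it should drop (Theorem 3).
- In $\mathbb R^6$, the iteration can fail with probability arbitrarily close to one when $p$ is uniform on a sphere concentric with $MB(S)$ (Theorem 4).

The sufficiency part of Theorem 1 adapts the idea behind $n$-step vectors. To our knowledge, its converse and the sharp worst cases are new.

Section 2 recalls the iteration. Section 3 rewrites it as the projection of a ray and proves the characterization. Section 4 studies the error, and Section 5 gives a small example in integers.

The correctness of the full algorithm is not in question, since it rechecks all points after each iteration. Our results matter when it is used to update a solution, as Cavaleiro and Alizadeh propose for branch and bound on the minimum $k$-covering ball. There, a single iteration always gives a lower bound of at least $82\%$ of the new radius. Reaching the new radius exactly may require rebuilding the whole support set.

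## 2 The iteration of Dearing and Zeck

We use the standard optimality condition: a ball that covers $\mathcal P$ is $MB(\mathcal P)$ if and only if its center is in the convex hull of the points of $\mathcal P$ on its boundary. Accordingly, a support set is an affinely independent set whose circumcenter is in the relative interior of its convex hull.

Throughout, $S$ is a support set with $s\ge2$ points and $\Delta=\operatorname{conv}(S)$. After a translation and a scaling,

$$MB(S)=B(0,1),\qquad p=-Ru,\qquad \|u\|=1,\quad R>1 .$$

The iteration maintains a set $A\subseteq S$ and a center $x$ equidistant from the points of $A$. The center is written as a convex combination of $A\cup\{p\}$. Initially $A=S$, $x=0$, and $p$ has weight zero.

1. *Affinely dependent case.* If $p\in\operatorname{aff}(S)$, increase the weight of $p$ while keeping $x$ fixed, until the weight of a point of $S$ vanishes. Drop that point from $A$.

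2. *Directional search.* Move $x$ in the direction $p-p'$, where $p'$ is the orthogonal projection of $p$ onto $\operatorname{aff}(A)$, until one of the following happens.

   Case 1: $x$ is as far from $p$ as from the points of $A$. Return the ball centered at $x$ through these points, which is $MB(A\cup\{p\})$.

   Case 2: the weight of a point of $A$ is zero and not increasing. Drop that point and repeat Step 2.

Ties may be broken in any way.

**Definition 1.** A *run* is one execution of this iteration. It is *exact* if it returns $MB(S\cup\{p\})$.

## 3 Directional search as the projection of a ray

For a nonempty affinely independent set $A$ we use the following notation:

- $\operatorname{Sub}(A)$ is the linear space parallel to $\operatorname{aff}(A)$, and $T_A$ is the orthogonal projector onto it.
- $\Pi_A$ is the projection onto $\operatorname{aff}(A)$, and $c_A=\Pi_A(0)$. Thus $\Pi_A(z)=c_A+T_Az$. For $A\subseteq S$, the point $c_A$ is the circumcenter of $A$.
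- $\gamma^A_b$ is the barycentric coordinate of $b\in A$ in $c_A$.

Let $\Pi_\Delta$ be the nearest-point map onto $\Delta$. Given $\lambda\ge0$ and $y\in\Delta$, the *slack* of a vector $b$ is

$$\sigma_b=\langle\lambda u-y,\ y-b\rangle .$$

Then $y=\Pi_\Delta(\lambda u)$ if and only if $\sigma_b\ge0$ for all $b\in S$. If $y=\Pi_A(\lambda u)$, then $\sigma_b=0$ for all $b\in A$. We write $\sigma_0$ for the slack of the origin.

**Lemma 1.** *Let $A\subseteq S$ and $x=tp+(1-t)y$, with $0\le t<1$ and $y\in\operatorname{conv}(A)$. Put $\lambda=Rt/(1-t)$. Then $x$ is equidistant from the points of $A$ if and only if $y=\Pi_A(\lambda u)$. In that case the common distance $\rho$ satisfies*

$$\rho^2=1+\|x\|^2+2(1-t)\sigma_0,\qquad \rho^2-\|x-b\|^2=2(1-t)\sigma_b\quad(b\in S),\tag{1}$$

*and the gap $g=\|x-p\|^2-\rho^2$ is*

$$g=R^2-1-2(1-t)\langle\lambda u-y,\,Ru+y\rangle=(1-2t)\|p-y\|^2+\|y\|^2-1.\tag{2}$$

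*Proof.* We have $x=(1-t)(y-\lambda u)$. The points of $S$ have norm one, so $x$ is equidistant from $A$ exactly when $x\perp\operatorname{Sub}(A)$, that is, when $y=\Pi_A(\lambda u)$. Then $\langle x,a\rangle=\langle x,y\rangle$ for all $a\in A$, and

$$\rho^2=1+\|x\|^2-2\langle x,y\rangle=\|x-y\|^2+1-\|y\|^2 .$$

The first expression gives (1) and the first form of $g$. The second gives the other form, because $\|x-p\|=(1-t)\|p-y\|$ and $\|x-y\|=t\|p-y\|$. ∎

**Definition 2.** Let $Q$ be affinely independent, with $0\in\operatorname{ri}\operatorname{conv}(Q)$. A *search path* of $(Q,u)$ starts with $A=Q$ and follows $y=\Pi_A(\lambda u)$ as $\lambda$ grows from $0$. It keeps $y\in\operatorname{conv}(A)$ by removing from $A$ points whose coordinate in $y$ is zero and not increasing. The path has *no ties* if every coordinate that vanishes does so alone and is strictly decreasing at that time.

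A removal does not move $y$, so $y$ is continuous in $\lambda$.

**Lemma 2.** *A run follows a search path of $(S,u)$ and stops at the first zero of $g$, where $t\le1/2$. It is exact if and only if $y=\Pi_\Delta(\lambda u)$ at that time.*

*Proof.* For fixed $A$, Lemma 1 gives $x=c_A+t\,(p-\Pi_A(p))$. Increasing $t$ is therefore Step 1 when $p\in\operatorname{aff}(A)$, and Step 2 otherwise. The weights of the points of $A$ are their coordinates in $y$ multiplied by $1-t$.

Case 1 occurs when $g=0$. By (2), $g>0$ at $t=0$ and $g\le0$ at $t=1/2$. The returned ball is $MB(S\cup\{p\})$ if and only if it covers $S$. By (1), this means that all points of $S$ have nonnegative slack. ∎

The next lemma controls the slack of a point after it has been dropped.

**Lemma 3.** *Along a search path of $(S,u)$:*

*(a) $\sigma_0\ge0$, and hence $\|y\|\le\lambda$;*

*(b) if $b\in S\setminus A$ and $\gamma^{A\cup\{b\}}_b\ge0$, then $\sigma_b/\lambda$ is nondecreasing while the current set is $A$.*

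*Proof.* While the current set is $A$, the vector $\lambda u-y=\lambda(I-T_A)u-c_A$ is orthogonal to $y-c_A$. So for any vector $b$,

$$\frac{\sigma_b}{\lambda}=\langle(I-T_A)u,\ c_A-b\rangle-\frac{\langle c_A,\ c_A-b\rangle}{\lambda}.\tag{3}$$

For $b=0$ this is nondecreasing in $\lambda$, and it is zero while $A=S$. Thus $\sigma_0\ge0$, which reads $\|y\|^2\le\lambda\langle u,y\rangle$. This proves (a).

For (b), let $e=b-\Pi_A(b)$ and $\gamma=\gamma_b^{A\cup\{b\}}$. Then $c_{A\cup\{b\}}=c_A+\gamma e$, and this vector is orthogonal to $e$. Hence

$$\gamma\|e\|^2=-\langle c_A,e\rangle=\langle c_A,\,c_A-b\rangle,$$

and (b) follows from (3). ∎

We also need to produce points $p$ for which the true solution is prescribed.

**Lemma 4.** *Let $z=\lambda u\notin\Delta$. Suppose that $y=\Pi_\Delta(z)$ lies in $\operatorname{ri}\operatorname{conv}(F)$, where $F\subseteq S$, and that $\sigma_b>0$ for all $b\in S\setminus F$. Then there is an $R>1$, depending only on $z$ and $y$, such that for $p=-Ru$:*

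- *the center of $MB(S\cup\{p\})$ is $tp+(1-t)y$, where $t=\lambda/(R+\lambda)$;*
- *the points on its boundary are exactly $F\cup\{p\}$, and they form its only support set.*

*Proof.* Since $0\in\Delta$, we have $\langle z-y,y\rangle\ge0$. It follows that $\langle z-y,z\rangle\ge\|z-y\|^2>0$. Regard (2) as a function of $R$, with $t=\lambda/(R+\lambda)$. It is negative at $R=1$ and tends to infinity with $R$, so it has a zero $R>1$.

For this $R$, Lemma 1 with $A=F$ gives a ball with $F\cup\{p\}$ on its boundary and $S\setminus F$ in its interior. Its center is a strict convex combination of $F\cup\{p\}$, so the ball is optimal.

Its boundary meets $\operatorname{aff}(F)$ in the circumsphere of $F$, which lies on the unit sphere. As $\|p\|>1$, we get $p\notin\operatorname{aff}(F)$. So $F\cup\{p\}$ is affinely independent. ∎

Call $S$ *completely well-centered* if $c_A\in\operatorname{conv}(A)$ for every nonempty $A\subseteq S$. This is the closed version of a notion from mesh generation (VanderZee et al. 2013).

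**Theorem 1.** *For a support set $S$, the following are equivalent:*

*(a) for every uncovered point $p$, every run is exact;*

*(b) for every uncovered point $p\in\operatorname{aff}(S)$, some run is exact;*

*(c) $S$ is completely well-centered.*

*Proof.* Clearly (a) implies (b). Suppose that (c) holds. A point has slack zero when it is dropped, and by Lemma 3(b) its slack stays nonnegative. So (a) follows from Lemma 2.

Now suppose that (c) fails. Choose $F\subseteq S$ maximal under inclusion with $c_F\notin\operatorname{conv}(F)$. Then $F\ne S$, and $\gamma^F_b<0$ for some $b\in F$. Take $y_0\in\operatorname{ri}\operatorname{conv}(F\setminus\{b\})$. By affine independence there is a $\nu\in\operatorname{Sub}(S)$ with

$$\nu\perp\operatorname{Sub}(F),\qquad\langle\nu,\,y_0-q\rangle=1\quad\text{for all }q\in S\setminus F .$$

Let $z_0=y_0+\nu$. Then $\Pi_\Delta(z_0)=y_0\ne z_0$, so $z_0\ne0$. Put $u=z_0/\|z_0\|$. For every $\theta$,

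$$\Pi_F(\theta z_0)=(1-\theta)c_F+\theta y_0 .\tag{4}$$

The coordinate of $b$ in this point is $(1-\theta)\gamma_b^F$. It is positive for $\theta>1$ and negative for $\theta<1$.

Fix $\theta_1>1$ close to $1$. The point (4) is then in $\operatorname{ri}\operatorname{conv}(F)$, and the slacks of $S\setminus F$ are positive. So it equals $\Pi_\Delta(\theta_1z_0)$, and $\theta_1z_0\notin\Delta$. Lemma 4 gives a point $p\in\operatorname{aff}(S)$ for which the boundary points of $MB(S\cup\{p\})$ are exactly $F\cup\{p\}$.

Suppose that some run for this $p$ is exact. The center has a unique representation in terms of $F\cup\{p\}$, so the run ends with $A=F$ and $\lambda=\theta_1\|z_0\|$. Hence every set $A$ that it visits contains $F$.

If $q$ has been dropped, then $A\cup\{q\}$ strictly contains $F$. By the maximality of $F$, Lemma 3(b) applies to $q$. Therefore $y=\Pi_\Delta(\lambda u)$ during the whole run.

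In particular, at $\lambda=\|z_0\|$ we have $y=y_0$, and every point of $S\setminus F$ has slack $1$. By continuity these slacks are also positive slightly earlier, so the current set is already $F$ at that time. Then $y$ is given by (4) with $\theta<1$, and the coordinate of $b$ is negative. This contradiction shows that (b) fails. ∎

**Corollary 1.**

*(a) If $s\le3$, in particular if $n\le2$, every run is exact.*

*(b) If $s=4$, all runs for all $p$ are exact if and only if no three points of $S$ form an obtuse triangle.*

*(c) A run that drops at most one point is exact.*

*(d) For rational $S$, it can be decided in polynomial time whether all runs for all $p$ are exact.*

*Proof.* Sets of one or two points contain their circumcenters in their convex hulls, and so does $S$. This gives (a) and (b). Part (c) follows from Lemma 3(b), since $\gamma^S_b>0$ for all $b$.

For (d), translate the center to the origin without rescaling, and let $M=(1+\langle a,b\rangle)_{a,b\in S}$. This matrix is rational and positive definite, and $M_{AA}\gamma^A=(1+\|c_A\|^2)\mathbf 1$. So $S$ is completely well-centered if and only if $M_{AA}^{-1}\mathbf 1\ge0$ for every nonempty $A$. Kosachev (2026, Theorem 6.2), extending the classical test for $n$-step vectors, proves that this condition is decidable in polynomial time for rational symmetric positive definite matrices. ∎

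## 4 The error of an inexact iteration

Two of our examples are obtained from simplices whose vertices are not all on the unit sphere. Let $Q\subset B(0,1)$ be the vertex set of a full-dimensional simplex in $\mathbb R^d$ with $0$ in its interior. To *split* a vertex $q$ with $\|q\|<1$ into $k\ge2$ points is to replace it by the *cluster*

$$q+\sqrt{1-\|q\|^2}\;v_i,\qquad i=1,\dots,k .$$

Here $v_1,\dots,v_k$ are the vertices of a regular simplex inscribed in the unit sphere of a new orthogonal copy of $\mathbb R^{k-1}$. A vertex of norm one is its own cluster.

**Lemma 5.** *Splitting every vertex of norm less than one turns $Q$ into a support set $S\subset\mathbb R^{s-1}$. Let $u\in\mathbb R^d$.*

*(a) The nearest points to $\lambda u$ in $\operatorname{conv}(S)$ and in $\operatorname{conv}(Q)$ coincide. The weight of each $q$ is shared equally by its cluster, and the points of the cluster have the same slack as $q$.*

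*(b) If the search path of $(Q,u)$ has no ties, every search path of $(S,u)$ follows it and drops whole clusters.*

*Proof.* All points of $S$ have norm one. An affine dependence of $S$ must be constant on each cluster, so it would give one of $Q$. Sharing weights equally puts $0$ in the relative interior of $\operatorname{conv}(S)$. Moreover, $\operatorname{conv}(S)$ contains $\operatorname{conv}(Q)$ and projects orthogonally onto it. This proves the first claim and (a).

If $A$ is a union of clusters, $\operatorname{aff}(A)$ is the product of the affine hull of the corresponding vertices of $Q$ with the new subspaces of those clusters. So the two paths agree, with equal weights inside clusters, until the weight of some cluster vanishes.

It remains to show that the rest of this cluster is still decreasing after part of it has been dropped. The derivatives $\omega_a$ of the coordinates minimize $\|\sum_{a\in A}\omega_aa-u\|^2$ subject to $\sum\omega_a=0$. By symmetry they are constant on what remains of each cluster. Let $\Omega$ be their total on the vanishing cluster.

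For the whole cluster, minimizing over the other totals leaves $\alpha(\Omega-\Omega_0)^2$ plus a constant, with $\alpha>0$ and $\Omega_0<0$. Dropping part of the cluster only adds a term $\kappa\Omega^2$ with $\kappa\ge0$. The minimizer stays negative, so the whole cluster is dropped before $y$ moves. ∎

### 4.1 The radius

Let $B(x,r')$ be the ball returned by a run, and let $r^*$ be the radius of $MB(S\cup\{p\})$.

**Theorem 2.** *For every run,*

$$\frac{R^2+1}{2R}\le r'\le r^*\le\frac{R+1}2,\qquad r^*\le\frac{1+\sqrt2}{2}\,r',\qquad S\subset B(x,\sqrt2\,r').$$

*For each $R>1$, the lower bound on $r'$ and the upper bound on $r^*$ are approached simultaneously by instances in $\mathbb R^3$. The constants $(1+\sqrt2)/2$ and $\sqrt2$ are best possible there.*

*Proof.* The smallest ball containing $B(0,1)$ and $p$ has radius $(R+1)/2$. Thus $r'\le r^*\le(R+1)/2<R$. By (1) and Lemma 3(a),

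$$r'^2\ge1+\|x\|^2.\tag{5}$$

Since $\|x\|\ge R-r'>0$, this gives $r'\ge(R^2+1)/(2R)$. The resulting bound $R(R+1)/(R^2+1)$ on $r^*/r'$ is largest at $R=1+\sqrt2$, where it equals $(1+\sqrt2)/2$. For $b\in S$, (5) also gives $\|x-b\|\le1+\|x\|\le\sqrt2\,r'$.

For sharpness, let $e(\phi)=(\cos\phi,-\sin\phi)$. For small $\delta>0$ take

$$f=\delta\,e(\delta),\qquad c=-e(2\delta),\qquad b=e(3\delta),\qquad u=e(0).$$

The origin is interior to the triangle $fbc$, because $e(2\delta)$ is a positive combination of $e(\delta)$ and $e(3\delta)$. Splitting $f$ into two points gives a support set in $\mathbb R^3$.

We have $u=2\cos\delta\;e(\delta)+c$, a positive combination of $f$ and $c$. So the search path leaves the interior through the edge $fc$, and $b$ is dropped. As $\langle u,f-c\rangle>0$, the path then moves along this edge and reaches $f$ at

$$\lambda=\frac{\langle f,\,f-c\rangle}{\langle u,\,f-c\rangle}=O(\delta).$$

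Up to that time $g=R^2-1-O(\delta)>0$, so the run has not stopped.

From then on $y=f$, and the run stops when $(1-2t)\|p-f\|^2=1-\|f\|^2$. As $\delta\to0$,

$$x\to-\frac{R^2-1}{2R}\,u,\qquad r'\to\frac{R^2+1}{2R},\qquad r^*\ge\frac{\|p-b\|}2\to\frac{R+1}2 .$$

For $R=1+\sqrt2$ we also get $\|x-b\|\to2$ and $r'\to\sqrt2$. ∎

It follows that $r'-1\ge(1-1/R)(r^*-1)$, and this is sharp as well. When $p$ is barely uncovered, a run may achieve only a tiny fraction of the possible increase of the radius.

*Remark.* Inequality (5) is familiar for exact updates from the analysis of core sets (Bădoiu and Clarkson 2003). Lemma 3(a) shows that it survives wrong drops. The same two constants occur in the streaming results of Agarwal and Sharathkumar (2015).

### 4.2 The support set

**Theorem 3.** *A support set of $MB(S\cup\{p\})$ contains at most $s-2$ of the points dropped by a run.*

*For every $s\ge6$ there are a support set $S\subset\mathbb R^{s-1}$, a point $p$ and two points $a_1,a_2\in S$ such that every run ends with $A=\{a_1,a_2\}$, while the only support set of $MB(S\cup\{p\})$ is $(S\setminus\{a_1,a_2\})\cup\{p\}$.*

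*Proof. Upper bound.* The set $A$ is never empty, so we only need to consider a run that ends with $A=\{a\}$. Then $y=a$, and (2) gives $t=1/2$ and $\lambda=R$. By Lemma 3(a), $\langle u,a\rangle\ge1/R$.

Suppose that a support set $F\cup\{p\}$ of $MB(S\cup\{p\})$ contains $S\setminus\{a\}$. Write the optimal center as $t^*p+(1-t^*)y^*$, with $y^*\in\operatorname{ri}\operatorname{conv}(F)$. Let $\lambda^*>0$ and $\sigma^*$ be the corresponding parameter and slacks of Lemma 1.

Here $g=0$, so $t^*\le1/2$ by (2). Substituting $r^*=(1-t^*)\|p-y^*\|$ in (2) gives

$$(1-t^*)^2\|y^*\|^2=t^{*2}-(1-2t^*)(r^{*2}-1).$$

Since $r^*>1$, we get $\|y^*\|\le t^*/(1-t^*)=\lambda^*/R$, with equality only if $t^*=1/2$.

All points of $S\setminus\{a\}$ have slack zero, and $\sigma^*_a\ge0$. The slack of a vector is an affine function of that vector, so $\sigma_0^*=\gamma_a^S\sigma_a^*\le\sigma_a^*$. This reads $\langle\lambda^*u-y^*,a\rangle\le0$. Therefore

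$$\lambda^*/R\le\lambda^*\langle u,a\rangle\le\langle y^*,a\rangle\le\|y^*\|\le\lambda^*/R .$$

Equality throughout forces $t^*=1/2$ and $y^*=a$. Then $F=\{a\}$, a contradiction.

*Construction.* We use a sphere of radius $\sqrt{26}$ and rescale at the end. In $\mathbb R^3$ let

$$q_1=(-3,4,-1),\quad q_2=(5,-1,0),\quad q_3=(1,0,0),\quad f=-\varepsilon(q_1+7q_2+q_3).$$

These points span a simplex with $0$ in its interior, and $q_1,q_2$ are on the sphere. Split $f$ into $a_1,a_2$, and split $q_3$ into $s-4$ points.

The vector $\nu=(1,4,12)$ satisfies $\langle\nu,q_i\rangle=1$ for all $i$, and $\langle\nu,f\rangle<0$. Put

$$y^*=\tfrac15(3q_1+q_2+q_3),\qquad z=y^*+\tfrac15\nu=\tfrac15(-2,15,9).$$

Then $y^*$ is the nearest point of the simplex to $z$, and $f$ has positive slack. Let $u=z/\|z\|$. By Lemmas 4 and 5(a) there is an $R>1$, independent of $\varepsilon$, for which the only support set of $MB(S\cup\{p\})$ is $(S\setminus\{a_1,a_2\})\cup\{p\}$.

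We now follow the search path. The initial weights of $q_1,q_2,q_3$ are $(\varepsilon,7\varepsilon,\varepsilon)/(1+9\varepsilon)$. While $f\in A$, their derivatives are the coefficients of $T_Au$ in the basis formed by the vectors $q_i-f$ with $q_i\in A$. As $\varepsilon\to0$, these tend, up to a common positive factor, to the coefficients in

$$(-2,15,9)=-9q_1-51q_2+226q_3,$$
$$(-2,15,0)=-15q_2+73q_3,$$
$$(-2,0,0)=-2q_3 .$$

The three lines are the projections of $5z$ onto $\mathbb R^3$, onto the span of $q_2,q_3$, and onto the span of $q_3$.

Since $1/9<7/51$, the point $q_1$ is dropped first. It is followed by $q_2$ and then by $q_3$. For small $\varepsilon$ there are no ties, and all three events occur at $\lambda=O(\varepsilon)$, while $g>0$ and the weight of $f$ is close to one. Afterwards $y=f$. By Lemma 5(b), every run ends with $A=\{a_1,a_2\}$. ∎

Each iteration adds only one point. On this instance the algorithm therefore needs at least $s-2$ further iterations, however it chooses the uncovered points.

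### 4.3 The proportion of bad points

The examples above use one carefully chosen direction. The next result shows that failure can be the typical outcome.

**Theorem 4.** *For every $\delta>0$ there are a support set $S\subset\mathbb R^6$ and an $R>1$ with the following property. If $p$ is uniform on the sphere $\|p\|=R$, then with probability at least $1-\delta$ no run is exact.*

*Proof.* Write $u=(v,w,\zeta)\in\mathbb R^2\times\mathbb R^3\times\mathbb R$. Call $u$ *good* if $|v_1|,|v_2|\ge2\tau$. Fix $\tau\in(0,1/4)$ so small that $u$ is good with probability at least $1-\delta$. The good directions form a compact set, and all limits below are uniform on it.

*The support set.* Let $K$ be the hexagon with vertices $(\pm1,\pm\tau)$ and $(\pm2,0)$. It is given by six inequalities $\langle k_i,V\rangle\le1$, with $\sum k_i=0$. Choose $l_i\in\mathbb R^3$ such that $\sum l_i=0$ and the vectors $(k_i,l_i)$ span $\mathbb R^5$. Then

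$$D=\{(V,W):\ \langle k_i,V\rangle+\varepsilon\langle l_i,W\rangle\le1,\ i=1,\dots,6\}$$

is a simplex of diameter $O(1/\varepsilon)$ with $0$ in its interior.

Place $\varepsilon^2D$ in the hyperplane $\zeta=0$ of $\mathbb R^6$. Let $S$ consist of $-e_6$ and of the six points where the rays from $-e_6$ through the vertices of $\varepsilon^2D$ meet the unit sphere again. These six points tend to $e_6$ as $\varepsilon\to0$. So for small $\varepsilon$ the set $S$ is a support set, and inside $B(0,1/2)$ the simplex $\Delta$ coincides with the cone with apex $-e_6$ over $\varepsilon^2D$.

In the rescaled coordinates $Y=y/\varepsilon^2=(V,W,Z)$, this cone is

$$\langle k_i,V\rangle+\varepsilon\langle l_i,W\rangle-\varepsilon^2Z\le1,\qquad i=1,\dots,6 .\tag{6}$$

These inequalities converge to those of $K\times\mathbb R^4$. Set $R=1+\varepsilon^2/\tau$ and $\lambda=\varepsilon^2\ell$. By Lemma 3(a), $\|Y\|\le\ell$, so only (6) matters while $\ell$ is bounded.

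*The search path.* Let $u$ be good. By the symmetry of $K$ we may assume $v_1,v_2>0$. In $K\times\mathbb R^4$, the path that follows $\ell u$ and stays on every facet it meets is $(V(\ell),\ell w,\ell\zeta)$, where $V(\ell)$ behaves as follows:

- It equals $\ell v$ until it meets the top edge of $K$, at an abscissa of at most $1/2$.
- It then equals $(\ell v_1,\tau)$ until $\ell=1/v_1\le1/(2\tau)$.
- From then on it stays at the vertex $V_0=(1,\tau)$.

The two facets are met one at a time and transversally. Their normals are independent, and the other four inequalities stay strict. Hence, for small $\varepsilon$, the search path of $(S,u)$ meets just the two corresponding facets on any given bounded range of $\ell$, and it converges uniformly to this path there.

*The stopping time.* By the first form of (2),

$$\frac{g}{2\varepsilon^2}\to\frac1\tau-\langle\ell v-V(\ell),\,v\rangle .$$

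The limit is positive for $\ell\le1/v_1$. Afterwards it decreases linearly and vanishes at

$$\ell^*=\frac{1/\tau+\langle V_0,v\rangle}{\|v\|^2}>\frac1\tau .$$

So the stopping time of the run tends to $\ell^*$. Since $v_1-\tau v_2\ge\tau$,

$$\langle\ell^*v-V_0,\ (2,0)-V_0\rangle=\ell^*(v_1-\tau v_2)-1+\tau^2>\tau^2 .$$

Thus $\langle\ell^*v-V_0,\,V'-V_0\rangle>\tau^2/2$ for a fixed interior point $V'$ of $K$ near $(2,0)$.

Let $Y$ and $\ell$ be the values at which the run stops, and put $Y'=Y+(V'-V_0,0,0)$. For small $\varepsilon$, the point $Y'$ satisfies (6) and $\langle\ell u-Y,\,Y'-Y\rangle>0$. Hence $y\ne\Pi_\Delta(\lambda u)$, and by Lemma 2 the run is not exact. ∎

## 5 A numerical example

By Corollary 1, an inexact run needs $n\ge3$, $s\ge4$ and at least two drops. The following instance attains all three bounds:

$$a_\pm=(0,1,\pm7),\qquad b=(5,5,0),\qquad c=(-1,-7,0),\qquad p=(7,-13,0).$$

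The set $S=\{a_+,a_-,b,c\}$ is a support set with center $0$ and squared radius $50$. The triangle $a_+a_-b$ has squared sides $90,90,196$, so it is obtuse. Table 1 lists the run, which has no ties, and the true solution.

**Table 1.** Centers and weights during the iteration.

| Stage | Center | each of $a_\pm$ | $b$ | $c$ | $p$ |
|---|---|---|---|---|---|
| Start | $(0,0,0)$ | $5/12$ | $1/36$ | $5/36$ | $0$ |
| $b$ dropped | $(0,0,0)$ | $31/70$ | $0$ | $1/10$ | $1/70$ |
| $c$ dropped | $(8/15,-1/15,0)$ | $97/210$ | $0$ | $0$ | $8/105$ |
| Returned ball | $(14/5,-23/5,0)$ | $3/10$ | $0$ | $0$ | $2/5$ |
| $MB(S\cup\{p\})$ | $(24/7,-30/7,0)$ | $82/343$ | $11/98$ | $0$ | $281/686$ |

The returned ball has squared radius $88.2$, but $b$ is at squared distance $97$ from its center. The true ball has squared radius $4346/49\approx88.69$, and $b$ belongs to its support set.

Here $b$ is dropped in Step 1. If $p$ is given a small nonzero fourth coordinate, the same two points are dropped, both by directional searches, and by continuity the run is still inexact.
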